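# MRF Energy Minimization via Monotone Gap-Driven Smoothing: The Golden Ratio Is the Best Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The diminishing smoothing algorithm of Savchynskyy, Schmidt, Kappes and Schnörr solves the linear programming relaxation of MRF energy minimization by smoothed TRW-S, with a temperature computed from the current primal and dual bounds. We determine how fast it can become when the temperature may be any monotone function of these bounds. We disregard logarithms and factors polynomial in the size of the model and in a condition number that does not depend on the potentials.

The two original rules need at least $\varepsilon^{-1}$ iterations to reach dual precision $\varepsilon$ in the worst case. A temperature proportional to the $\varphi$-th power of the rounded duality gap, where $\varphi$ is the golden ratio, needs only $\varepsilon^{-1/\varphi}\approx\varepsilon^{-0.618}$. No monotone rule that is independent of $\varepsilon$ has a better exponent. If the rule may depend on $\varepsilon$, the best exponent is $1/2$. For certifying the precision by the duality gap it is $1$. The lower bounds hold on grid subgraphs with $O(\log^2(1/\varepsilon))$ nodes and at most four labels.

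## 1 INTRODUCTION

MAP inference in a pairwise Markov random field asks for a labeling of least energy,

$$\min_{x\in\mathcal X}\ \sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v). \tag{1}$$

Our subject is the linear programming (LP) relaxation of (1), reviewed in [5]. Coordinate ascent on its dual, such as TRW-S [4], may stop short of the optimum. The smoothed version, S-TRWS [6], avoids this, but requires a temperature $\rho$ to be selected.

Savchynskyy et al. [1] proposed to set $\rho$ by a mapping $F$ of the current primal and dual bounds. They studied which mappings give convergence, and used two rules under which $\rho$ is roughly proportional to the duality gap. They gave no rate. They also observed that very large pairwise potentials spoil the primal bound and keep the temperature too high, and they left this issue open.

We ask for the best mapping $F$. A gap of size $g$ can have two causes, and $F$ cannot tell them apart:

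(i) **The dual bound lags.** Each iteration may then gain only $O(\rho)$, so closing the gap takes about $g/\rho$ iterations. This favors a high temperature.

(ii) **The primal bound lags.** We show that it can lag for about $1/g$ iterations, during which the dual error stays of order at least $\rho$. This favors a low temperature.

A complexity $\varepsilon^{-b}$ therefore requires $g^{1+b}\lesssim\rho\lesssim g^{1/b}$. This forces $b(1+b)\ge1$, that is, $b\ge1/\varphi$ with $\varphi=(1+\sqrt5)/2$. We make this argument rigorous and show that the bound is attained.

Rates for message passing at a fixed temperature were proved in [8, 9], and rates of convergence to a fixed point at zero temperature in [10]. Under an error bound, Nesterov's smoothing [7] converges linearly on polyhedral problems if the temperature is lowered using the optimal value or a prescribed stage length [11, 12]. The mapping $F$ has access to neither. Gap-driven continuation is also used for structured regression in [13]. Closest to (ii) is [3, Remark 3.1.2], which shows that a small inconsistency of the marginals can be expensive in the primal. We need such an inconsistency to persist along the iterations, however the temperature is lowered within a wide range. We know of no earlier lower bound that covers all monotone mappings $F$.

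**Contribution.** We prove three results, summarized in Table 1:

1. We give explicit rules with the upper bounds in the table (Theorems 1 and 2). They use no knowledge of the condition number.
2. We construct two models on a common graph which show that no monotone rule has better exponents (Theorems 3 and 4).
3. We show that both diminishing rules of [1], including the adaptive one, have exponent at least $1$ (Theorem 5).

Table 1: Worst-case number of iterations for normalized potentials, up to logarithms and factors polynomial in the model size and the condition number.

| Smoothing rule | Dual error $\le\varepsilon$ | Duality gap $\le\varepsilon$ |
|---|---|---|
| Diminishing rules of [1] | at least $\varepsilon^{-1}$ | at least $\varepsilon^{-1}$ |
| Best monotone rule independent of $\varepsilon$ | $\varepsilon^{-1/\varphi}$ | $\varepsilon^{-1}$ |
| Best monotone rule depending on $\varepsilon$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |

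**Paper Organization.** Section 2 fixes the setting. Section 3 estimates the progress of the two bounds, and Section 4 derives the smoothing rules. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 PRELIMINARIES

The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes, each with between $2$ and $q$ labels. We put $L=2\log|\mathcal X|$, so that $n\le L\le2n\log q$. Potentials are *normalized* if the values of each $\theta_v$ and each $\theta_{uv}$ lie in an interval of length one. We assume this except in Lemma 1. The relaxation minimizes $E(\mu)=\langle\theta,\mu\rangle$ over the local polytope, which consists of node and edge distributions with consistent marginals.

**Smoothed Dual Objective.** As in [1], the edges are partitioned into two spanning forests. Forest $i\in\{1,2\}$ has an energy $E_i(\lambda,x)$, made of its pairwise potentials and the unary potentials $\theta_v/2+\lambda_v$ for $i=1$ and $\theta_v/2-\lambda_v$ for $i=2$. Let

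$$U(\lambda)=\sum_i\min_xE_i(\lambda,x),\qquad \tilde U_\rho(\lambda)=-\rho\sum_i\log\sum_xe^{-E_i(\lambda,x)/\rho}.$$

Both functions are concave, and $U^*=\max U$ is the value of the relaxation [17]. Lowering $\rho$ increases $\tilde U_\rho$, and

$$\tilde U_\rho\le U\le\tilde U_\rho+\rho L. \tag{2}$$

Let $\nu^i$ be the marginals of the Gibbs distribution $p^i\propto e^{-E_i/\rho}$. The gradient $\nabla=\nabla\tilde U_\rho(\lambda)$ has the blocks $\nabla_v=\nu^1_v-\nu^2_v$.

**S-TRWS Algorithm.** An update of node $v$ maximizes $\tilde U_\rho$ over $\lambda_v$ by making the two marginals equal:

$$\lambda_v\leftarrow\lambda_v+\tfrac\rho2\log(\nu^1_v/\nu^2_v). \tag{3}$$

A *pass* updates every node once, in a fixed order or its reverse. An *iteration* consists of between one and $M$ passes, where $M$ is a constant. On a subgraph of a grid the forests are the horizontal and the vertical edges, and the order is row by row.

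**Primal Bound.** The feasible point $\hat\mu_\rho(\lambda)$ of [1, 2] has node marginals $(\nu_v^1+\nu_v^2)/2$. On each edge it takes a cheapest coupling of these marginals.

**Smoothing Rules.** We study the generic algorithm of [1], written without its stopping test.

> **Algorithm 1** Gap-driven diminishing smoothing.
>
> Initialize $\lambda^0=0$ and $E^0_{\min}=E(\hat\mu_{\rho^0}(0))$. For $t\ge0$:
> 1. $\rho^{t+1}:=\min\{\rho^t,\ F(E^t_{\min},\tilde U_{\rho^t}(\lambda^t))\}$.
> 2. Obtain $\lambda^{t+1}$ from $\lambda^t$ by one iteration at temperature $\rho^{t+1}$.
> 3. $E^{t+1}_{\min}:=\min\{E^t_{\min},\ E(\hat\mu_{\rho^{t+1}}(\lambda^{t+1}))\}$.

**Definition 1** *A monotone rule consists of $\rho^0>0$ and a positive function $F(E,u)$, defined for $E>u$, that is non-decreasing in $E$ and non-increasing in $u$. It may depend on the graph and the label sets, but not on the potentials. It is precision-oriented if it may also depend on $\varepsilon$, and precision-free otherwise.*

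Monotonicity says that tighter bounds never call for more smoothing. Continuity is not required.

Let $T(\varepsilon)$ be the first $t$ with $U^*-U(\lambda^t)\le\varepsilon$, and $T_{\rm gap}(\varepsilon)$ the first $t$ with $E^t_{\min}-U(\lambda^t)\le\varepsilon$. We also use

$$D^t=U^*-\tilde U_{\rho^t}(\lambda^t),\qquad G^t=E^t_{\min}-\tilde U_{\rho^t}(\lambda^t).$$

Both sequences are non-increasing, and $U^*-U(\lambda^t)\le D^t\le G^t$.

**Condition Number.** The following is an error bound of Hoffman type.

**Lemma 1** *There is a $\kappa\ge1$, depending only on the two forests and the label sets, such that for all potentials and all $\lambda$ some maximizer $\lambda^*$ of $U$ satisfies*

$$\|\lambda-\lambda^*\|_\infty\le\kappa\,(U^*-U(\lambda)).$$

*For two labels one can take $\kappa=1$.*

**Proof.** By the minimax theorem, the maximum of $U$ over the $\ell_\infty$-ball of radius $R$ around $\lambda$ equals the minimum of

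$$\mathbb E_{\mu^1}E_1(\lambda,\cdot)+\mathbb E_{\mu^2}E_2(\lambda,\cdot)+R\sum_v\|\mu_v^1-\mu_v^2\|_1$$

over marginal vectors $\mu^1,\mu^2$ of the two forests. This is the LP relaxation of a model on disjoint copies of the forests, in which an edge of cost $2R$ for disagreement joins the two copies of each node.

For a vertex of its local polytope, let $\pi$ be twice the sum of the disagreement probabilities. Choose $\kappa\ge1$ so that every positive $\pi$ is at least $1/\kappa$, and set $R=\kappa(U^*-U(\lambda))$. A vertex with $\pi>0$ has value at least $U(\lambda)+R\pi\ge U^*$. A vertex with $\pi=0$ is feasible for the original relaxation, so its value is also at least $U^*$. Hence the ball contains a maximizer. For two labels all vertices of a local polytope are half-integral [14], so $\kappa=1$ works. □

From now on $\kappa$ is the least such constant. For a disconnected graph it is at most the largest value for a component. For more than two labels we claim no polynomial bound on it.

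## 3 ESTIMATING THE DUAL AND PRIMAL BOUNDS

In this section $\rho$ is fixed and $D=U^*-\tilde U_\rho(\lambda)$. The notation $\tilde O$ hides powers of logarithms of $n$, $q$ and the inverse precision.

**Dual Progress.** The first estimate is of the kind used in [8, 9]. The second combines it with the error bound, as in [11, 12].

**Lemma 2** *An iteration started at $\lambda$ increases $\tilde U_\rho$ by at least $\rho\|\nabla\|_1^2/(4n^3)$. If $D>2\rho L$, the increase is at least $\rho/(16\kappa^2n^3)$.*

**Proof.** After (3), both marginals at $v$ equal $\bar\nu\propto\sqrt{\nu_v^1\nu_v^2}$. By Pinsker's inequality the update gains

$$-2\rho\log\sum_{x_v}\sqrt{\nu_v^1\nu_v^2}=\rho\sum_i\mathrm{KL}(\bar\nu\,\|\,\nu_v^i)\ge\frac\rho4\zeta_v^2,\qquad \zeta_v:=\sum_i\|\bar\nu-\nu_v^i\|_1 .$$

It leaves the conditional distributions given $x_v$ unchanged, so it moves $p^1$ and $p^2$ by a total $\ell_1$-distance of $\zeta_v$. Every gradient block vanishes at some moment of the first pass. At the start we therefore have $\|\nabla\|_1\le n\sum_v\zeta_v$. The Cauchy–Schwarz inequality gives the first claim.

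If $D>2\rho L$, then (2), concavity and Lemma 1 give

$$D/2\le\tilde U_\rho(\lambda^*)-\tilde U_\rho(\lambda)\le\kappa D\|\nabla\|_1 .$$

Thus $\|\nabla\|_1\ge1/(2\kappa)$. □

**Primal Progress.** As in [3], the error of the primal bound is controlled by the inconsistency of the marginals.

**Lemma 3** *At every iterate, $E(\hat\mu_\rho(\lambda))-\tilde U_\rho(\lambda)\le\rho L+n\|\nabla\|_1$.*

**Proof.** The entropies of $p^1$ and $p^2$ sum to at most $L$. Hence

$$\sum_v\langle\theta_v,\hat\mu_v\rangle+\sum_{e\in\mathcal E}\langle\theta_e,\nu_e\rangle+\langle\lambda,\nabla\rangle\le\tilde U_\rho(\lambda)+\rho L,$$

where $\nu_e$ is taken in the forest containing $e$.

After an update, $2\lambda_v$ is, up to a constant, a signed sum of $\deg v$ messages, each of oscillation at most one. So $|\langle\lambda_v,\nabla_v\rangle|\le\deg(v)\|\nabla_v\|_1/4$. Moreover, $\hat\mu_v$ is at total variation distance $\|\nabla_v\|_1/4$ from each $\nu^i_v$. We can therefore turn $\nu_{uv}$ into a coupling of $\hat\mu_u$ and $\hat\mu_v$ by moving mass at most $(\|\nabla_u\|_1+\|\nabla_v\|_1)/4$. Summing these errors proves the claim. □

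Lemma 2 alone gives $\|\nabla\|_1\le\xi$ after order $\xi^{-2}$ iterations, whereas we need $\xi^{-1}$. To obtain it we truncate small probabilities, a device known from maximum entropy problems [15]. See [16] for a rate of this type for the Sinkhorn algorithm.

**Lemma 4** *Let $D\le2\rho L$ and $0<\xi\le1/2$. Within $\tilde O(\kappa n^4/\xi)$ iterations at temperature $\rho$, some iterate has $\|\nabla\|_1\le\xi$.*

**Proof.** Take any $\tilde\lambda$. Root all trees and factor the Gibbs distributions at $\tilde\lambda$ as $\prod_v\tilde p^i(x_v\mid x_{{\rm pa}(v)})$, with unconditional factors at the roots. Define

$$R_i(x)=-\rho\sum_v\log\max\{\tilde p^i(x_v\mid x_{{\rm pa}(v)}),\ \xi/q\},\qquad W(\cdot)=\sum_i\min_x\big(E_i(\cdot,x)-R_i(x)\big).$$

Up to a translation of its argument, $W$ is the dual objective of other potentials on the same forests. So Lemma 1 applies to it. We have

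$$U-2n\rho\log(q/\xi)\le W\le U,\qquad W(\tilde\lambda)\ge\tilde U_\rho(\tilde\lambda).$$

Thus $W$ has a maximizer $\lambda'$ within distance $\kappa(D+2n\rho\log(q/\xi))$ of $\lambda$. Since $\sum_xe^{-R_i(x)/\rho}\le(1+\xi)^n$,

$$\tilde U_\rho(\lambda')\ge W(\lambda')-2n\rho\xi\ge\tilde U_\rho(\tilde\lambda)-2n\rho\xi .$$

Let $S=\sup\tilde U_\rho-\tilde U_\rho(\lambda)$. As $\tilde\lambda$ was arbitrary, concavity shows that whenever $\|\nabla\|_1>\xi$,

$$S\le\rho Q\|\nabla\|_1,\qquad Q:=2n+2\kappa\big(L+n\log(q/\xi)\big).$$

By Lemma 2, an iteration from such a point multiplies $S$ by at most $1-\xi/(4n^3Q)$. The same lemma shows that such a point has $S\ge\rho\xi^2/(4n^3)$. Initially $S\le2\rho L$, and the claim follows. □

## 4 SMOOTHING SCHEDULING

### 4.1 PRECISION-FREE SMOOTHING

For $G>0$ let $k(G)$ be the least integer $k\ge0$ with $2^{-k}\le G$. For $1\le\alpha\le2$ consider the monotone rule

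$$\rho^0=\frac1{4L},\qquad F_\alpha(E,u)=\frac{2^{-\alpha k(E-u)}}{4L}. \tag{4}$$

Rounding the gap keeps the temperature constant over stretches of iterations, to which Lemma 4 applies.

**Theorem 1** *For normalized potentials and all $\varepsilon\in(0,1)$, the rule (4) satisfies*

$$T(\varepsilon)=\tilde O\big(\kappa^2n^5(\varepsilon^{-1/\alpha}+\varepsilon^{1-\alpha})\big),\qquad T_{\rm gap}(\varepsilon)=\tilde O(\kappa^2n^5\varepsilon^{-1}).$$

*In particular, $\alpha=\varphi$ gives $T(\varepsilon)=\tilde O(\kappa^2n^5\varepsilon^{-1/\varphi})$.*

**Proof.** Phase $k$ consists of the iterations started with $k(G^t)=k$. They use the temperature $\rho=2^{-\alpha k}/(4L)$. At the start of the phase $D^t\le2^{1-k}$ if $k\ge1$. For $k=0$ we have $D^0\le3n+1$, because there are at most $3n$ potentials.

By Lemma 2, $D\le2\rho L$ holds after $O(\kappa^2n^4L\,2^{(\alpha-1)k})$ iterations of the phase. Then apply Lemma 4 with $\xi=2^{-k}/(2n)$. By Lemma 3, the resulting iterate has $G^t\le\rho L+n\xi<2^{-k}$, so the phase is over. Hence phase $k$ lasts $\tilde O(\kappa^2n^52^k)$ iterations. Summing over $k$ gives the bound on $T_{\rm gap}$.

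The phases with $2^{-\alpha k}>\varepsilon$ last $\tilde O(\kappa^2n^5\varepsilon^{-1/\alpha})$ iterations in total. In all later phases

$$\frac{(D^t)^\alpha}{16L}\le\rho^{t+1}\le\frac\varepsilon{4L}.$$

Lemma 2 then gives

$$D^{t+1}\le\max\Big\{\varepsilon,\ D^t-\frac{(D^t)^\alpha}{256\kappa^2n^3L}\Big\}.$$

While $D^t>\varepsilon$, it is therefore halved every $O(\kappa^2n^3L\,\varepsilon^{1-\alpha})$ iterations. The last claim follows from $\varphi-1=1/\varphi$. □

### 4.2 PRECISION-ORIENTED SMOOTHING

If $\varepsilon$ is known, one can cool faster and stop cooling at the right moment.

**Theorem 2** *For normalized potentials and $\varepsilon\in(0,1)$, the rule $\rho^0=1/(4L)$, $F=\max\{F_2,\varepsilon/(4L)\}$ satisfies $T(\varepsilon)=\tilde O(\kappa^2n^5\varepsilon^{-1/2})$.*

**Proof.** The phases with $4^{-k}>\varepsilon$ are those of Theorem 1 and last $\tilde O(\kappa^2n^5\varepsilon^{-1/2})$ iterations. Afterwards $D^t\le2\sqrt\varepsilon$ and the temperature is $\varepsilon/(4L)$. By Lemma 2, every iteration gains at least $\varepsilon/(64\kappa^2n^3L)$ until $D^t\le\varepsilon$. □

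## 5 WORST-CASE EVALUATION

We use two small models. The *bow-tie* makes the dual bound lag, and the *square* makes the primal bound lag. A *chain* is a component of one of the two forests.

Write $\operatorname{smin}(z_1,z_2,\dots)=-\rho\log\sum_ie^{-z_i/\rho}$ and $\sigma(z)=1/(1+e^{z/\rho})$. All messages below are soft clippings to an interval $I=[I^-,I^+]$:

$$m_I(z)=I^-+\operatorname{smin}(z,I^+)-\operatorname{smin}(z,I^-)=z+\int_{z-I^-}^{I^+-z}\sigma. \tag{5}$$

The function $m_I$ is increasing and 1-Lipschitz, with values in $I$. It fixes the midpoint of $I$, and $m_I(z)\ge z$ to the left of the midpoint. For $m=m_{[0,1]}$ and $z\in[0,1]$, formula (5) gives

$$m(z)\ge z/2,\qquad |m(z)-z|\le\rho,\qquad m(0)\ge\tfrac14\min\{\rho,1\}. \tag{6}$$

### 5.1 A LAGGING DUAL BOUND

Non-optimal fixed points of TRW-S are classical [4, 5]. We need an example whose iterates can be followed at all temperatures and whose primal bound is exact from the start.

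**Bow-Tie Model.** Take seven nodes of the $3\times3$ grid:

- a *hub* at $(2,2)$, with labels $\{1,2,3,4\}$;
- *ports* $1,2,3,4$ at $(1,2),(2,1),(2,3),(3,2)$, with labels $\{0,1\}$;
- *corners* at $(1,3)$ and $(3,1)$, with labels $\{1,3\}$ and $\{2,4\}$ naming their adjacent ports.

Let $P_\ell$ be the label of port $\ell$. Let $A_\ell$ indicate that the hub has label $\ell$, and $C_\ell$ that the corner next to port $\ell$ has label $\ell$. The eight edges carry the potentials $\frac12|A_\ell-P_\ell|$ and $\frac12|P_\ell-C_\ell|$. Since $\sum A_\ell=1$ and $\sum C_\ell=2$, the energy equals

$$\frac12+\sum_\ell\big(A_\ell(1-P_\ell)+P_\ell(1-C_\ell)\big). \tag{7}$$

This identity also holds in expectation on the local polytope.

**Lemma 5** *The bow-tie has $U^*=E(\hat\mu_\rho(0))=1/2$ for every $\rho$. Let $e_j$ be the dual error $U^*-U(\lambda)$ after $j$ passes at temperatures $\rho_1,\dots,\rho_j$. There are numbers $w_j$, with $w_0=1/2$, such that*

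*(i) $w_j/4\le e_j\le20w_j$;*

*(ii) $w_j\ge w_{j-1}/16$ and $w_j\ge\frac14\min\{\rho_j,1\}$ for $j\ge1$;*

*(iii) if all passes after the $j$-th have temperature at most $\tau$, then $e_{j+i}\ge w_j/64-8\tau i$ for all $i\ge0$.*

**Proof.** At $\lambda=0$ the hub and the corners have uniform marginals in both forests. The mean of $P_\ell$ is $1/2$ in its corner chain and lies in $[1/4,1/2]$ in its hub chain. So the averaged means of $A_\ell,P_\ell,C_\ell$ are in increasing order. Each edge then has a coupling under which its term in (7) vanishes. This proves the first claim.

*Coordinates.* Up to constants, the corner chain of port $\ell$ has the energy

$$P_\ell(1-C_\ell)-a_\ell P_\ell+wC_\ell,$$

and the hub chain with port set $J\in\{\{1,4\},\{2,3\}\}$ has the energy

$$\sum_{\ell\in J}\big(A_\ell(1-P_\ell)+a_\ell P_\ell-y_\ell A_\ell\big)+\sum_{\ell\notin J}y_\ell A_\ell .$$

Here $a_\ell$, $w$ and $y$ represent the dual variables of the port, the corner and the hub. The point $\lambda=0$ corresponds to $a_\ell=w=1/2$ and $y_\ell=1/4$.

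Updates of nodes that share no chain commute. A forward pass can thus be arranged in three groups: ports $1,2$; the *middle step*, which updates the hub and both corners; and ports $3,4$. A backward pass reverses the groups. Updates within a group commute, so every group preserves the symmetry of the model under transposition of the grid. In particular, both corners have the same $w$. Let $w_j$ be its value after pass $j$. By (7), the dual error equals $2w$ minus the sum of the minima of the six displayed energies.

Equating the two marginals of a node gives the updates

$$y_\ell\leftarrow\frac{m(a_\ell)}2,\qquad w\leftarrow\frac{m(a_\ell)+m(a_{\ell'})}2,\qquad a_\ell\leftarrow\frac{m(B_\ell+y_\ell)+m(w)}2. \tag{8}$$

Here $\ell'$ is the other port at the same corner, and

$$B_\ell=\operatorname{smin}\big(m(a_o)-y_o,\ y_k,\ y_{k'}\big),$$

where $o$ is the port opposite to $\ell$ and $k,k'$ are the remaining two. For example, at port $\ell$ the marginal energy of label $1$ relative to label $0$ is $a_\ell-m(B_\ell+y_\ell)$ in the hub chain and $m(w)-a_\ell$ in the corner chain. All $a_\ell$, $y_\ell$ and $w$ stay in $[0,1]$.

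*Claim (ii).* By (6), an updated port has $a_\ell\ge w/4$. The middle step gives $w\ge a_\ell/4$ for all $\ell$, and $w\ge m(0)$. The claim follows.

*Claim (i).* After the middle step, $a_\ell\le4w$ and $y_\ell\le w$ for all $\ell$. A port in the last group has $B_\ell+y_\ell\le2w$, so its new value is at most $m(0)+2w\le3w$. At the end of a pass, and also initially, $a=\max_\ell a_\ell$ therefore lies in $[w/4,4w]$.

Each corner chain has minimum at least $-a$, and each hub chain at least $-w$. This gives $e_j\le20w$.

Conversely, by symmetry each corner has a port with $a_\ell=a$. The corner chain of this port has minimum at most $w-a$, and the other chain at this corner has minimum at most $0$. The minima of the hub chains sum to at most $a$: give the hub a common label $\ell$ and set only $P_\ell=1$. Hence $e_j\ge2w-2(w-a)-a=a$.

*Claim (iii).* Consider a middle step after pass $j$. Let $\bar a_\ell$ be the port values at this step, and $s=\min_\ell\bar a_\ell$. We show that until the next middle step

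$$a_\ell\ge(\bar a_\ell+s)/2-8\tau\quad\text{for all }\ell. \tag{9}$$

This holds at first. By (6) and (8), $|y_\ell-\bar a_\ell/2|\le\tau/2$ and $w\ge(\bar a_\ell+s)/2-\tau$. Given (9), all three arguments in $B_\ell$ are at least $s/2-9.5\tau$, so $B_\ell\ge s/2-11\tau$. Consequently

$$m(B_\ell+y_\ell)\ge\frac{\bar a_\ell+s}2-13\tau,\qquad m(w)\ge\frac{\bar a_\ell+s}2-2\tau,$$

and a port update preserves (9).

So $s$ falls by at most $8\tau$ per pass. At the middle step of pass $j+2$, every port was last updated using $w_j$ or $w_{j+1}$, whence $s\ge w_j/64$. Together with $e\ge a$ this proves (iii) for $i\ge2$. The cases $i=0,1$ follow from (i) and (ii). □

### 5.2 A LAGGING PRIMAL BOUND

Let $N$ be a sufficiently large integer and put

$$g=\frac{e^{-N}}{300N}.$$

**Square Model.** Fix a scale $0<r\le1/(8N)$ and let $h=Nr$. Orient a $2\times2$ grid as $1\to2\to3\to4\to1$, with $12$ and $34$ horizontal. The labels are $\{0,1\}$. Assign to the edges the intervals

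$$I_{12}=[-h,h],\qquad I_{34}=[-h,\tfrac12+h],\qquad I_{23}=I_{41}=[-\tfrac14,\tfrac34].$$

An edge $u\to v$ with interval $I$ is a chain, and its energy is

$$I^+(1-x_u)x_v-I^-x_u(1-x_v)+f_ux_u-f_vx_v. \tag{10}$$

The potentials are defined by setting all $f_v=1/4$ in (10), and they are normalized. General values of $f_v$ represent the dual variables. The $f$-terms cancel around the cycle and the other terms are non-negative, so $U^*=0$.

The idea is that at low temperatures the smoothed optimum has $f\approx(\rho/2)\log2$. Below temperature $r$, the iterates move too slowly to follow it.

**Lemma 6** *Let $\lambda$ result from at most $e^N/(100N)$ passes on the square, at any non-increasing temperatures. Then $E(\hat\mu_\rho(\lambda))\ge g$ whenever*

$$1+1/N\le r/\rho\le1+2/N. \tag{11}$$

**Proof.** For consecutive edges $u\to v\to v'$, the update reads

$$f_v\leftarrow\big(m_{uv}(f_u)+m_{vv'}(f_{v'})\big)/2,$$

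where $m_e=m_{I_e}$. It is monotone and preserves $f\le1/4$. For the three edges other than $12$ we have $m_e(z)\ge z$ when $z\le1/4$. Put $s=(r/2)\log2$, and write $\beta=r/\rho$ for the temperature under consideration.

*Passes with $\beta\le1-1/N$.* Let $b=\int_{h-s}^{h+s}\sigma$, so that $m_{12}(s)=s-b$. We have $b\le s$, and $b$ decreases when $\rho$ does. We claim that

$$f_1,f_2\ge s,\qquad f_3,f_4\ge s+b. \tag{12}$$

These inequalities hold initially and survive cooling. Updates of nodes $1$ and $2$ preserve them. By (5), so do updates of nodes $3$ and $4$, provided that

$$\int_{h+s+b}^{1/2+h-s-b}\sigma\ \ge\ b .$$

The domain of this integral contains the translates of $[h-s,h+s]$ by $b+2sj$ for $j=1,\dots,N$, which have disjoint interiors. Since $\sigma(z+z')\ge e^{-z'/\rho}\sigma(z)$ for $z'\ge0$, it suffices to check that

$$e^{-b/\rho}\sum_{j=1}^N2^{-\beta j}\ge1 .$$

If $\beta\le2/5$, then $b\le s$ shows that the left side is at least $2^{-3\beta/2}+2^{-5\beta/2}\ge1$. Otherwise $b/\rho\le e^{-(h-s)/\rho}\le e^{-N/3}$, and the left side is at least $(1-e^{-N/3})\,2^{1/N}(1-2^{-N})\ge1$. This proves (12).

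*Passes with $\beta>1-1/N$.* For $z\le s$, formula (5) gives

$$m_{12}(z)\ge z-\rho e^{-(h-s)/\rho}\ge z-9re^{-N}.$$

A common lower bound $z\le s$ on the $f_v$ thus deteriorates by at most $9re^{-N}$ per pass. Throughout the run,

$$f_v\ge z_0:=s-0.09\,r/N\quad\text{for all }v. \tag{13}$$

*The primal value.* Let $\rho$ satisfy (11). For an edge $u\to v$ let $d_{uv}$ be the mean of $x_v-x_u$ under the Gibbs distribution of (10). It is non-decreasing in $f_u$ and $f_v$, because the covariance of two binary variables is at most the variance of either.

Put $p=e^{-h/\rho}$ and $Y=e^{z_0/\rho}$. Then $e^{-N-2}\le p\le e^{-N}$ and $2+1/N\le Y^2\le4$. By (13) and $f\le1/4$,

$$d_{12}\ge\frac{p(Y-1/Y)}{2+p(Y+1/Y)},\qquad d_{34}\ge-\frac p{2Y},\qquad d_{23},d_{41}\le e^{-1/(2\rho)}\le p^4 .$$

Hence

$$d:=d_{12}+d_{34}-d_{23}-d_{41}\ge\frac{p(Y^2-2)}{2Y}-3p^2\ge\frac p{5N}.$$

Let $\hat\mu_v$ denote the averaged probability of label $1$. Then

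$$(\hat\mu_2-\hat\mu_3)+(\hat\mu_4-\hat\mu_1)=d/2 .$$

Any couplings on the two vertical edges therefore put total mass at least $d/2$ on the pair $(1,0)$. After the $f$-terms cancel, this pair costs $1/4$. So $E(\hat\mu_\rho(\lambda))\ge p/(40N)\ge g$. □

### 5.3 LOWER BOUNDS FOR ALL MONOTONE RULES

**The Two Models.** Let $\mathcal G_N$ be the disjoint union of the following components, placed side by side in a grid with three rows:

- one bow-tie;
- squares with the scales $r_j=\frac1{8N}\big(\frac{N+1}{N+2}\big)^j$ for $0\le j<3N^2$;
- one isolated binary node with unary costs $0$ and $1/(4N+4)$;
- one binary 4-cycle in which three edges charge $1$ for unequal labels and the fourth charges $1$ for equal labels.

This graph has $n=\Theta(N^2)$, $L=\Theta(n)$ and $\kappa=O(1)$.

In model $\theta^{\rm I}$ we keep the potentials of the bow-tie, replace all others by zero, and add a constant so that $U^*=g$. In model $\theta^{\rm II}$ we keep all potentials and add a constant so that $U^*=0$. Both are normalized.

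The last component has LP value $0$, but it forces every labeling of $\theta^{\rm II}$ to have energy at least $1$. In $\theta^{\rm I}$ the primal bound is exact from the start. All bounds below therefore remain valid if $E^t_{\min}$ is also improved by arbitrary rounded labelings, as in the experiments of [1].

**Theorem 3** *There is a $c\in(0,1)$, depending only on $M$, such that the following holds for all large $N$. Given a monotone rule on $\mathcal G_N$, let $\tau=\min\{\rho^0,F(g,0)\}$.*

*(a) On $\theta^{\rm I}$ the dual error is at least $cg/n$ for all $t\le cg/(n\tau)$.*

*(b) If $\tau\ge g^2$, then on $\theta^{\rm II}$, for all $t\le c/(gn)$, the dual error is at least $\min\{\tau,1\}/16$ and $E^t_{\min}-U^*\ge g$.*

**Proof.** (a) By Lemma 5, $E^t_{\min}=g$ for all $t$. Let $w^t$ be the corner variable after $t$ iterations. Then $G^t\le20w^t+\rho^tL$. By Lemma 5(ii), either $\rho^t\le4w^t$ or $w^t\ge1/4$. So $G^t>g$ implies $w^t\ge g/(24L)$.

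Let $t^*$ be the first index with $\rho^{t^*+1}\le\tau$, possibly infinite. For $t<t^*$ we have $\rho^0\ge\rho^{t+1}>\tau$, so that

$$F(g,\tilde U_{\rho^t}(\lambda^t))>\tau=F(g,0).$$

Monotonicity gives $\tilde U_{\rho^t}(\lambda^t)<0$. Thus $G^t>g$, and the dual error is at least $g/(96L)$.

If $t^*$ is finite, Lemma 5(ii) gives $w^{t^*}\ge16^{-M}g/(24L)$, which also holds for $t^*=0$. All later temperatures are at most $\tau$. By Lemma 5(iii), the dual error at time $t\ge t^*$ is at least $w^{t^*}/64-8\tau Mt$. This proves (a).

(b) The temperature windows (11) of the squares cover the interval $[g^2,1/(8N+8)]$. At higher temperatures the isolated node takes its expensive label with probability at least $1/4$, which costs more than $g$. Every component contributes at least its LP value to $E(\hat\mu)$.

Choose $c$ so that $Mc/(gn)\le e^N/(100N)$. Lemmas 5 and 6 then give, for every non-increasing schedule, every $\tau\ge g^2$ and every $t\le c/(gn)$,

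$$\rho^t\ge\tau\quad\Longrightarrow\quad E^t_{\min}\ge g\ \text{ and }\ U^*-U(\lambda^t)\ge\min\{\tau,1\}/16. \tag{14}$$

Initially $\rho^0\ge\tau$. If $\rho^t\ge\tau$, then (14) and $\tilde U_{\rho^t}(\lambda^t)\le0$ show that the value of $F$ in step 1 is at least $F(g,0)\ge\tau$. Hence $\rho^{t+1}\ge\tau$, and induction proves (b). □

**Theorem 4** *There is a $c'>0$, depending only on $M$, such that for all large $N$ each of the following bounds holds on at least one of $\theta^{\rm I}$, $\theta^{\rm II}$.*

*(i) Every precision-free monotone rule has $T(\varepsilon)\ge c'n^{-2}\varepsilon^{-1/\varphi}$ for some $\varepsilon\in[g^2,g]$.*

*(ii) Every precision-oriented monotone rule has $T(\varepsilon)\ge c'n^{-2}\varepsilon^{-1/2}$ for $\varepsilon=g^2/20$.*

*(iii) Every monotone rule of either kind has $T_{\rm gap}(\varepsilon)\ge c'n^{-2}\varepsilon^{-1}$ for $\varepsilon=cg/(2n)$.*

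**Proof.** (i) If $\tau\ge g^\varphi$, take $\varepsilon=g^\varphi/20$. Theorem 3(b) gives $T(\varepsilon)>c/(gn)$, and $1/g=(20\varepsilon)^{-1/\varphi}$. If $\tau<g^\varphi$, take $\varepsilon=cg/(2n)$. Theorem 3(a) gives

$$T(\varepsilon)>\frac cn\,g^{1-\varphi}=\frac cn\Big(\frac{2n\varepsilon}c\Big)^{-1/\varphi}.$$

(ii), (iii) Here $\varepsilon$ is fixed before the rule is chosen. If $\tau\ge g^2$, apply Theorem 3(b). Otherwise apply Theorem 3(a). In both cases the precision in question is not reached within $c/(gn)$ iterations. □

In all three cases $n=O(\log^2(1/\varepsilon))$, $q=4$ and $\kappa=O(1)$. Hence the exponents $1/\varphi$, $1/2$ and $1$ of Theorems 1 and 2 cannot be lowered, even at the price of an arbitrary polynomial in $n$, $q$ and $\kappa$.

### 5.4 THE ORIGINAL RULES

The worst-case rule of [1] is $F(E,u)=(E-u)/(2\gamma L)$ with $\gamma>1$. The adaptive rule [1, Algorithm 2] uses more information, so we treat it directly. With $\rho=\rho^t$, it first computes

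$$\min\Big\{\rho,\ \frac{G^t/(2\gamma)-(\hat\Delta-\rho H)}H\Big\}. \tag{15}$$

Here $H=-\partial\tilde U_\rho/\partial\rho$ is the total entropy of $p^1$ and $p^2$. The quantity $\hat\Delta$ is $U-\tilde U_\rho$, either at the current iterate or maximized over the iterates so far. The result is then divided by $\eta>1$ if $\tilde E_\rho-\tilde U_\rho(\lambda^t)\le G^t/(2\gamma)$. In this test $\tilde E_\rho$ is the tree-reweighted free energy of a feasible point with the same node marginals as $\hat\mu_\rho(\lambda^t)$.

**Theorem 5** *Fix $\gamma,\eta>1$ and $M$. For arbitrarily small $\varepsilon$ there is a normalized model on a grid subgraph, with $n=O(\log^2(1/\varepsilon))$, $q=4$ and $\kappa=O(1)$, on which both rules have $T(\varepsilon)=\Omega(n^{-2}\varepsilon^{-1})$ for every $\rho^0$.*

**Proof.** Add $O(\gamma n)$ isolated nodes with zero potentials to $\theta^{\rm II}$, so that their share $L_1$ of $L$ satisfies $L_1\ge4\gamma(L-L_1)$. Their marginals stay uniform. Hence $L_1\le H\le L$ and $G^t\ge\rho L_1$. By (2),

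$$\hat\Delta-\rho H\le\rho(L-L_1)\le G^t/(4\gamma).$$

So the second entry in (15) is at least $G^t/(4\gamma L)$.

Since $\hat\mu$ uses cheapest couplings, $\tilde E_\rho\ge E(\hat\mu_\rho(\lambda^t))-\rho L\ge E^t_{\min}-\rho L$. Division by $\eta$ can therefore occur only if $\rho\ge G^t/(2L)$. Under both rules it follows that

$$\rho^{t+1}\ge\min\{\rho^t,\ G^t/(4\gamma\eta L)\}.$$

Put $\tau=g/(4\gamma\eta L)$ and $\varepsilon=\tau/20$. For large $N$ we have $\tau\ge g^2$. If $\rho^0\ge\tau$, induction with (14) gives $T(\varepsilon)>c/(gn)$. If $\rho^0<\tau$, Lemma 5(iii) with $j=0$ keeps the dual error above $1/256$ for $\Omega(1/\tau)$ iterations. Both bounds are $\Omega(n^{-2}\varepsilon^{-1})$. □

**Large Potentials.** Multiply the model of Theorem 5 by $K=1/\varepsilon$. It then has $O(\log^2K)$ nodes and potentials of range at most $K$, and both rules need $\Omega(K/\log^4K)$ iterations to bring the dual bound within $1$ of the LP optimum. Thus the mechanism that [1] observed on the *family* dataset can make the running time superpolynomial in the bit length of the input. After normalization, the rules of Theorems 1 and 2 need only $\tilde O(K^{1/\varphi})$ and $\tilde O(K^{1/2})$ iterations on the same model.

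## 6 CONCLUSIONS

For S-TRWS with the primal bound of [1], we have determined the best exponent of $\varepsilon$ over all monotone gap-driven rules, up to factors polynomial in the model size and the condition number. Raising the rounded gap to the power $\varphi$ improves the dual exponent from at least $1$ to $1/\varphi$, and a known target precision improves it to $1/2$. The exponent of the duality gap certificate remains $1$.

These are worst-case results, and we have not tested the new rules on benchmarks. The lower bounds do not cover other primal reconstructions, or general rules that also use the iteration count or the gradient norm. Any further gain in the exponents requires leaving the class of monotone gap-driven rules or changing another part of Algorithm 1.
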